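\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\fL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lp}{\hat{\lambda}^p_m}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Analysis of Deep Federated Regression\\ for Intrinsically Low-dimensional Data}
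\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated regression, a network is fitted to $n$ observations from each of $m$ random clients and is then used by clients that took no part in training. Chakraborty and Bartlett bounded its error in terms of the H\"older smoothness $\beta$ of the target, the entropic dimension $\bar d_{2\beta}(\lambda)$ of the covariate law $\lambda$, and a Kullback--Leibler measure $\Delta$ of client heterogeneity. This paper gives a short, self-contained proof of their theorem. One exponential moment calculation shows that the data are worth $N=mn/(1+n\Delta)$ independent observations, and a union bound then yields an oracle inequality. With an explicit table-lookup network, this gives the rate $N^{-2\beta/(2\beta+s)}$ for every $s>\bar d_{2\beta}(\lambda)$, uniformly in $\Delta$ and without logarithmic factors. The proof uses no chaining, localization or pseudo-dimension, and it avoids a bounded density ratio assumption made in the original argument. The same calculation gives the rate for participating clients, conditionally on the clients drawn. Counterexamples show that this conditioning is necessary, and that the original network size must be reduced by a logarithmic factor in one boundary case with $\Delta=0$.
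\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a common model on data held by many clients \citep{mcmahan}. Usually only a few clients take part, and their distributions differ. There are therefore two generalization questions: how well the model predicts new data from a participating client, and how well it serves a new client \citep{yuan}.

Both can be posed in a two-stage model, in which one samples clients and then samples data from each client. In this model, \citet{hu} obtained fast rates of order $1/m+1/(mn)$ for new clients. \citet{wang} gave bounds in terms of conditional mutual information, and \citet{filatrella} studied deeper sampling hierarchies. On the nonparametric side, \citet{jiang} analyzed kernel estimators for heterogeneous clients. A separate literature shows that, with independent data, deep networks adapt to the intrinsic dimension of the covariates \citep{nakada,zhang23,nagler}.

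\citet{cb} connected the two subjects. Their main result (Theorem~8 there) bounds the error of deep least squares on nonparticipating clients, and it interpolates between the sample sizes $m$ and $mn$ according to the heterogeneity $\Delta$. A companion result (Theorem~7 there) treats participating clients. Their proof passes through three norms in turn: those of the sample, of the participating clients, and of the population. Each passage needs its own uniform concentration argument.

These passages can be avoided. For one fixed network, we compute the exponential moments of the empirical excess loss by integrating out the noise, the covariates and the clients. Only then do we take a union bound over networks.

\paragraph{Contributions} The paper makes the following contributions.
\begin{itemize}
\item We show that a random client obeys the multiplicative Chernoff bounds of about $1/\Delta$ independent observations (Lemma~\ref{client}). This is the main new step, and it uses nothing beyond the definition of $\Delta$.
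\item We deduce one oracle inequality for both kinds of clients (Lemma~\ref{oracle}). We also prove the approximation result from scratch, by applying one ReLU gate twice (Lemmata~\ref{lookup} and~\ref{approx}).
\item We obtain a bound that is uniform in $\Delta$ (Theorem~\ref{nonpart}), and recover the bound and confidence level of their Theorem~8 under its stated hypotheses (Corollary~\ref{original}). The network size is also theirs, except when $\Delta=0$ and $n$ is superpolynomial in $m$.
\item We show that their Theorem~8 is false without such an exception, and that their Theorem~7 is false without conditioning on the clients (Proposition~\ref{sharp}). These examples play no part in the proofs of the upper bounds.
\end{itemize}

\paragraph{Organization} Sections~\ref{background} and~\ref{setup} fix the notation and the model, and Section~\ref{concept} illustrates the effective sample size. Section~\ref{main} states the results. Section~\ref{proofs} derives them from five short lemmata, which are proved in Appendix~\ref{appB}. Section~\ref{conclusion} concludes. The corollaries are proved in Appendix~\ref{appA}, and the counterexamples are in Appendix~\ref{appC}.

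\section{Background}\label{background}
\subsection{Notations and Definitions}
We write $z_+=\max\{z,0\}$ and $\mu(g)=\int g\,d\mu$. An $\eta$-net of a class of functions on $[0,1]^d$ is a subset that approximates every member within $\eta$ in the supremum norm. Except in Proposition~\ref{sharp} and its proof, the constants in $\precsim$, $\asymp$ and $\cO(\cdot)$ depend only on $d$ and on the parameters $\beta,C,\sigma$ introduced below.

\begin{definition}[Neural networks]
A ReLU network of depth $l$ is a composition of affine maps $\Real^{N_{i-1}}\to\Real^{N_i}$, $1\le i\le l$, with $z\mapsto z_+$ applied coordinatewise between consecutive maps. Its number of weights is $\sum_i N_iN_{i-1}$, zero entries included. The class $\RN(L,W,B,R)$ consists of the real-valued networks on $[0,1]^d$ with depth at most $L$, at most $W$ weights, all weights and biases in $[-B,B]$, and supremum norm at most $R$.
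\end{definition}

\begin{definition}[H\"older functions]
The class $\sH^\beta(C)$ consists of the functions $f:[0,1]^d\to\Real$ with
\[
\sum_{|\alpha|\le\lfloor\beta\rfloor}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|_\infty^{\beta-\lfloor\beta\rfloor}}\le C.
\]
\end{definition}

\begin{definition}[$\KL$-divergence and Orlicz norm]
We set $\KL(P,Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $\KL(P,Q)=\infty$ otherwise. For a random variable $X$, we set $\|X\|_{\psi_1}=\inf\{t>0:\E e^{|X|/t}\le2\}$.
\end{definition}

Two consequences of convexity will be used. If $Z$ takes values in $[0,1]$, then $e^{uZ}\le1+(e^u-1)Z$, so
\begin{equation}\label{convex}
\E e^{uZ}\le\exp\big((e^u-1)\E Z\big)\qquad\text{for all }u\in\Real.
\end{equation}
For bounded $g$, Jensen's inequality applied to $g-\log(dP/dQ)$ under $P$ gives the inequality of \citet{dv},
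\begin{equation}\label{DV}
P(g)\le\KL(P,Q)+\log Q(e^g).
\end{equation}

\subsection{Intrinsic Dimension}
For a probability measure $\mu$ on $[0,1]^d$, let $\sN_h(\mu,\tau)$ be the least number of $\ell_\infty$-balls of radius $h$ whose union has mass at least $1-\tau$.

\begin{definition}[Entropic dimension, \citealp{cbgan}]
For $\alpha>0$,
\[
\bar d_\alpha(\mu)=\limsup_{h\downarrow0}\frac{\log\sN_h(\mu,h^\alpha)}{\log(1/h)}.
\]
\end{definition}
If the balls must cover the whole support, one obtains instead the upper Minkowski dimension $\overline{\dim}_M(\mu)$. Hence $\bar d_\alpha(\mu)\le\overline{\dim}_M(\mu)\le d$.

\section{Problem Setup}\label{setup}
We work in the model of \citet{cb}. A client of type $\theta$ has covariate law $\lambda_\theta$ on $[0,1]^d$. For $i\le m$ and $j\le n$,
\[
\theta_i\overset{\text{i.i.d.}}{\sim}\pi,\qquad x_{ij}\mid\theta_1,\dots,\theta_m\overset{\text{ind.}}{\sim}\lambda_{\theta_i},\qquad y_{ij}=f_0(x_{ij})+\epsilon_{ij}.
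\]
The errors are i.i.d., independent of the types and covariates, and sub-Gaussian: for some $\sigma>0$, $\E e^{u\epsilon_{ij}}\le e^{\sigma^2u^2/2}$ for all $u\in\Real$. The estimator $\hat f$ is any measurable minimizer of $\sum_{i,j}(y_{ij}-f(x_{ij}))^2$ over a network class $\cF$. Put
\[
\lp=\frac1m\sum_{i=1}^m\lambda_{\theta_i},\qquad\lambda=\int\lambda_\theta\,d\pi(\theta),\qquad\Delta=\min\big\{\|\KL(\lambda_\theta,\lambda)\|_{\psi_1},1\big\},
\]
where the Orlicz norm is taken under $\theta\sim\pi$. The excess risk is $\|\hat f-f_0\|^2_{\fL_2(\lp)}$ for participating clients and $\|\hat f-f_0\|^2_{\fL_2(\lambda)}$ for nonparticipating clients.

\section{A Proof of Concept}\label{concept}
A two-point example shows what sample size to expect. Let $\lambda_\theta$ be Bernoulli with mean $(1\pm\delta)/2$, the two signs being equally likely. Then $\Delta\asymp\delta^2$, and the average of all $mn$ covariates has variance
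\[
\frac1{4m}\Big(\delta^2+\frac{1-\delta^2}{n}\Big)\asymp\frac{\Delta}{m}+\frac1{mn}.
\]
Each client is thus worth about $n/(1+n\Delta)$ independent observations. We shall see that, up to a constant, a client is worth at least this much in every model, and at the level of exponential moments.

\section{Main Results and Inference}\label{main}
As in \citet{cb}, the only further assumption is smoothness.
\begin{assumption}
$f_0\in\sH^\beta(C)$ for some $\beta,C>0$.
\end{assumption}
Given $s>0$, write $\gamma=2\beta/(2\beta+s)$, so that $1-\gamma=s/(2\beta+s)$. For an effective sample size $N$, we use any of the classes
\begin{equation}\label{class}
\cF=\RN(a\log N,\,W,\,N^a,\,2C),\qquad\frac{N^{1-\gamma}}{\log^2N}\le W\le N^{1-\gamma}\log N,
\end{equation}
where $a=a(\beta,d,C)$ is a sufficiently large constant. Let $\tilde d_{2\beta}$ be the essential supremum of $\bar d_{2\beta}(\lambda_\theta)$ under $\pi$.

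\begin{theorem}[Error rate for participating clients]\label{part}
Let $s>\tilde d_{2\beta}$ and $N=mn$, and choose $\cF$ as in \eqref{class}. For every $m$ and almost every $(\theta_1,\dots,\theta_m)$ there is an $N_0$ such that, if $N\ge N_0$, then with conditional probability at least $1-2\exp(-N^{1-\gamma})$,
\[
\|\hat f-f_0\|^2_{\fL_2(\lp)}\precsim\frac{W\log^2N}{N}.
\]
In particular, $W=N^{1-\gamma}$ gives the bound $(mn)^{-\gamma}\log^2(mn)$. If $s>\overline{\dim}_M(\lambda)$, then $N_0$ can be chosen independently of $m$ and the $\theta_i$, and the statement also holds unconditionally.
\end{theorem}

\begin{theorem}[Error rate for nonparticipating clients]\label{nonpart}
Let $s>\bar d_{2\beta}(\lambda)$ and $N=mn/(1+n\Delta)$, and choose $\cF$ as in \eqref{class}. There is an $N_0=N_0(\lambda,s,\beta,d,C)$ such that, if $N\ge N_0$, then with probability at least $1-e^{-mn}-2\exp(-2N^{1-\gamma})$,
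\[
\|\hat f-f_0\|^2_{\fL_2(\lambda)}\precsim\frac{W\log^2N}{N}.
\]
In particular, the smallest $W$ in \eqref{class} gives the bound $\big(\frac\Delta m+\frac1{mn}\big)^{\gamma}$.
\end{theorem}
Neither the constant nor the threshold in Theorem~\ref{nonpart} depends on $\Delta$.

\paragraph{Comparison with Prior Art}
The only earlier proof of these rates that we know of is that of \citet{cb}. It combines Dudley's entropy integral, pseudo-dimension bounds, concentration for suprema with unbounded noise, a local Rademacher fixed point, and the approximation theorem of \citet{cbgan}. The cases $\Delta=1$ and $\Delta<1$ are argued separately. The latter rests on a lemma in their Appendix~C.2 that assumes $d\lambda_\theta/d\lambda$ to be uniformly bounded, which their theorem does not assume. The probabilistic part of our proof uses only \eqref{convex}, \eqref{DV}, and the Cauchy--Schwarz and Markov inequalities.

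Several of our ingredients are classical. Obtaining fast rates from exponential moments of the excess loss and a union bound is the method of \citet{barron} and \citet{zhang06}; see also \citet{vanerven}. \citet{wang} use \eqref{DV} in FL to measure how the output of an algorithm depends on its data, whereas we apply it to the clients' covariate laws. The covering bound in Lemma~\ref{cover} is standard \citep{schmidt,nakada,ou}. We approximate by local Taylor polynomials and the squaring network of \citet{yarotsky}, and discard thin strips around a grid as in \citet{petersen}. Storing $K$ values in width $\cO(\sqrt K)$ is a known idea \citep{huang,yun}, as is retrieving a short list of keys and then searching it \citep{vardi,nagler}. The approximation theorem of \citet{nagler} is the closest to Lemma~\ref{approx} and is sharper. We need less, and so can dispense with its projection and digit-decoding steps.

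\paragraph{Implications of the Main Results}
Theorem~8 of \citet{cb} asserts the following bound and confidence level for $L\asymp\log B\asymp\log N$, $W\asymp N^{1-\gamma}\log N$ and $R\le2C$.

\begin{corollary}\label{original}
In the setting of Theorem~\ref{nonpart}, take $W=N^{1-\gamma}\log N$, unless both $\Delta=0$ and $\log n>(\log m)^{5/3}$, in which case take $W=N^{1-\gamma}/\log N$. There is an $n_0'$, depending on the model, such that for $m,n\ge n_0'$, with probability at least $1-3\exp(-(mn)^{1-\gamma})-2\exp(-m^{1-\gamma})$,
\begin{equation}\label{printed}
\|\hat f-f_0\|^2_{\fL_2(\lambda)}\precsim m^{-\gamma}\big(\Delta+n^{-\gamma}\big)\log^3m\,\big(\log^2m+\log n\big).
\end{equation}
\end{corollary}

In expectation, both rates hold with a deterministic threshold.
\begin{corollary}\label{mean}
Let $s>\bar d_{2\beta}(\lambda)$, and let $(\nu,N)$ be $(\lp,mn)$ or $(\lambda,mn/(1+n\Delta))$. If $N\ge N_0(\lambda,s,\beta,d,C)$ and $W$ is the smallest value in \eqref{class}, then $\E\|\hat f-f_0\|^2_{\fL_2(\nu)}\precsim N^{-\gamma}$.
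\end{corollary}

The next result explains where and why our statements differ from the original ones.
\begin{proposition}\label{sharp}
There are models with $d=1$ in which the following hold for every choice of $L\asymp\log B\asymp\log N$, $W\asymp N^{1-\gamma}\log N$ and $R\le2C$. Here $m$ is arbitrary but fixed, and $n\to\infty$.
\begin{enumerate}
\item[(a)] In one model, $\Delta=0$, $s>1$ and $N=mn$, and both excess risks are $\succsim N^{-\gamma}\log^3N$ with probability tending to one.
\item[(b)] In another, $s>\tilde d_{2\beta}$, $\gamma=2/3$ and $N=mn$, but $\|\hat f-f_0\|^2_{\fL_2(\lp)}\succsim N^{-1/2}$ with unconditional probability $\succsim N^{-1/2}$.
\item[(c)] In a family of models with fixed $\lambda$, $f_0$ and $s>1$, and with $\Delta\downarrow0$ and $n=\lceil\Delta^{-3}\rceil$, the ratio of the left side of \eqref{printed} to the right side tends to infinity.
\end{enumerate}
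\end{proposition}
By (a), the original network size must be reduced to obtain either \eqref{printed} for all $m,n$ at $\Delta=0$, or the factor $\log^2(mn)$ claimed for participating clients. By (b), the participating bound fails if it is stated unconditionally, as in their Theorem~7. By (c), the linear factor $\Delta$ in \eqref{printed} requires the threshold $n_0'$ or the constant to depend on $\Delta$. Theorem~\ref{nonpart} is the version that holds uniformly.

\section{Proof of the Main Results}\label{proofs}
Both theorems follow from one oracle inequality.

\begin{lemma}\label{oracle}
Let $(\nu,N)$ be $(\lambda,mn/(1+n\Delta))$ or $(\lp,mn)$. In the second case, condition throughout on $\theta_1,\dots,\theta_m$. Suppose that the functions in $\cF$ are bounded by $2C$ and that $\cF$ has a $1/N$-net of size at most $e^H$. For any fixed $f^\ast\in\cF$ and $t\ge1$, with probability at least $1-2e^{-t}-e^{-mn}$,
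\[
\|\hat f-f_0\|^2_{\fL_2(\nu)}\precsim\|f^\ast-f_0\|^2_{\fL_2(\nu)}+\frac{H+t}{N}.
\]
\end{lemma}

\subsection{Generalization Gap}
Heterogeneity enters the proof of Lemma~\ref{oracle} only through the following estimate. Put $\kappa=2+e^{2e}$.

\begin{lemma}\label{client}
Let $g:[0,1]^d\to[0,1]$ be measurable, and let $k>0$ satisfy $k\Delta\le1$. For $\theta\sim\pi$,
\[
\E e^{k\lambda_\theta(g)}\le e^{\kappa k\lambda(g)}\qquad\text{and}\qquad\E e^{-k\lambda_\theta(g)}\le e^{-k\lambda(g)/\kappa}.
\]
\end{lemma}
Up to the value of $\kappa$, these are the bounds that \eqref{convex} gives for the sum of $g$ over $k$ independent draws from $\lambda$. They carry no prefactor, so they can be multiplied over the clients. The entropy $H$ is bounded by discretizing the parameters.

\begin{lemma}\label{cover}
For $L\ge1$, $W,B\ge2$, $0<\eta\le1$ and any $R$, the class $\RN(L,W,B,R)$ has an $\eta$-net whose log-cardinality is $\cO\big(WL\log(BW)+W\log(1/\eta)\big)$.
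\end{lemma}

\subsection{Approximation Error}
Our network looks up the Taylor coefficients of $f_0$ for the cell containing $x$, and then evaluates a single polynomial. Consider an axis-parallel grid of half-open cubes of side $h\le1$. Call $x\in[0,1]^d$ \emph{$\delta$-interior} if it is at distance at least $\delta$ from every grid hyperplane.

\begin{lemma}\label{lookup}
Let $Q_1,\dots,Q_K$ be distinct cells meeting $[0,1]^d$, let $v_1,\dots,v_K\in[0,1]^p$, and let $0<\delta\le1$. There is a ReLU network with four hidden layers, width $\cO(p\sqrt K)$ and parameters of size $\cO(1/\delta)$ that outputs $(x,v_i)$ at every $\delta$-interior $x\in Q_i$.
\end{lemma}

\begin{lemma}\label{approx}
Let $\mu$ be a probability measure on $[0,1]^d$ and let $0<h<1$. There is a ReLU network $f^\ast$ with depth $\cO(\log(2/h))$, with $\cO(\sN_h(\mu,h^{2\beta})+\log(2/h))$ weights, and with parameters of size $\cO(h^{-1-2\beta})$, such that $|f^\ast|\le C$ and $\|f^\ast-f_0\|^2_{\fL_2(\mu)}\precsim h^{2\beta}$.
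\end{lemma}

Suppose that $\bar d_{2\beta}(\mu)<s'<s$, and take $h=N^{-1/(2\beta+s)}$. For large $N$,
\[
\sN_h(\mu,h^{2\beta})\le h^{-s'}=o\big(N^{1-\gamma}/\log^2N\big).
\]
Hence $f^\ast$ belongs to each class in \eqref{class} once $N\ge N_0(\mu,s,\beta,d,C)$. Since $h^{2\beta}=N^{-\gamma}$ and $N^{1-\gamma}\le W\log^2N$, Lemmata~\ref{approx} and~\ref{cover} give
\begin{equation}\label{balance}
\|f^\ast-f_0\|^2_{\fL_2(\mu)}+\frac{H+2N^{1-\gamma}}{N}\precsim\frac{W\log^2N}{N}.
\end{equation}

\subsection{Proof of Theorem~\ref{part}}
\begin{proof}
Taking the union of the clients' covers, as in \citet{cb}, gives $\sN_h(\lp,\tau)\le\sum_i\sN_h(\lambda_{\theta_i},\tau)$. Thus $\bar d_{2\beta}(\lp)\le\max_i\bar d_{2\beta}(\lambda_{\theta_i})<s$ almost surely. Apply Lemma~\ref{oracle} with $t=2N^{1-\gamma}$, and \eqref{balance} with $\mu=\lp$. The failure probability is at most $2e^{-t}+e^{-N}\le2\exp(-N^{1-\gamma})$. If $s>\overline{\dim}_M(\lambda)$, use covers of the support of $\lambda$ instead. This set has full $\lp$-measure almost surely, so one threshold serves for all $m$ and almost all clients.
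\end{proof}

\subsection{Proof of Theorem~\ref{nonpart}}
\begin{proof}
Apply Lemma~\ref{oracle} with $t=2N^{1-\gamma}$, and \eqref{balance} with $\mu=\lambda$.
\end{proof}

\section{Discussions and Conclusion}\label{conclusion}
In this analysis, the second sampling stage changes just one thing in the usual least squares argument: the sample size $mn$ becomes $mn/(1+n\Delta)$. Lemma~\ref{oracle} uses no property of networks, so it applies equally to other bounded classes with known covering numbers. Like the original results, ours concern an exact empirical minimizer, and the choice of architecture uses $\beta$, $s$ and $\Delta$. We do not address optimization error, adaptation, or minimax optimality in $\Delta$.

\appendix
\section{Proofs from Section~\ref{main}}\label{appA}
\subsection{Proof of Corollary~\ref{original}}
\begin{proof}
Since $\Delta\le1$, we have $N\ge m/2$. So Theorem~\ref{nonpart} applies for $m\ge2N_0$, and its failure probability is at most $\exp(-(mn)^{1-\gamma})+2\exp(-m^{1-\gamma})$.

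If $\Delta>0$, require also $m\ge e^{1/\Delta}$. Then $N\le m/\Delta\le m^2$ and $\Delta^\gamma\le1\le\Delta\log m$. The bound of the theorem is therefore
\[
N^{-\gamma}\log^3N\precsim m^{-\gamma}(\Delta^\gamma+n^{-\gamma})\log^3m\le m^{-\gamma}(\Delta+n^{-\gamma})\log^4m.
\]
If $\Delta=0$, then $N=mn$. The bound is $N^{-\gamma}\log^3N\precsim N^{-\gamma}\log^5m$ when $\log n\le(\log m)^{5/3}$, and it is $N^{-\gamma}(\log m+\log n)$ otherwise. Each of these implies \eqref{printed}.
\end{proof}

\subsection{Proof of Corollary~\ref{mean}}
\begin{proof}
Take the nonrandom $f^\ast$ given by \eqref{balance} for $\mu=\lambda$. In both cases, $\E\|f^\ast-f_0\|^2_{\fL_2(\nu)}=\|f^\ast-f_0\|^2_{\fL_2(\lambda)}$. Apply Lemma~\ref{oracle} with $t=\log N$ and take expectations. The risk never exceeds $9C^2$, so the failure event contributes $\cO(1/N)$.
\end{proof}

\section{Proofs from Section~\ref{proofs}}\label{appB}
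\subsection{Proof of Lemma~\ref{client}}
\begin{proof}
Put $Y=k\lambda_\theta(g)\ge0$ and $M=\E Y=k\lambda(g)$. We may assume $M>0$. We first show that
\begin{equation}\label{poisson}
\E e^{uY}\le2\exp\big((e^u-1)M\big)\qquad\text{for all }u\in\Real.
\end{equation}
If $k\le1$, this follows from \eqref{convex}. If $k>1$, then $\Delta\le1/k<1$, so $\Delta$ equals the Orlicz norm and $\E e^{k\KL(\lambda_\theta,\lambda)}\le2$. By \eqref{DV} and \eqref{convex}, $uY\le k\KL(\lambda_\theta,\lambda)+(e^u-1)M$, and \eqref{poisson} follows.

It remains to remove the factor $2$. If $M\ge2$, then $2\le e^{M/2}$, and $u=\pm1$ gives both claims, because $e-\frac12\le\kappa$ and $\frac12-\frac1e\ge\frac1\kappa$.

If $M<2$, choose $e^u=2e/M$. When $Y\ge1$ we have $e^Y=(M/2)^Ye^{uY}\le(M/2)e^{uY}$, and when $Y<1$ we have $e^Y-1\le2Y$. Hence \eqref{poisson} gives
\[
\E(e^Y-1)\le2M+\frac M2\cdot2e^{2e}=\kappa M.
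\]
Since $Y^2\le e^Y+e^{-Y}-2=(e^Y-1)(1-e^{-Y})$, the Cauchy--Schwarz inequality now yields
\[
M^2\le\E(e^Y-1)\,\E(1-e^{-Y})\le\kappa M\,\E(1-e^{-Y}).
\]
Thus $\E e^Y\le1+\kappa M\le e^{\kappa M}$ and $\E e^{-Y}\le1-M/\kappa\le e^{-M/\kappa}$.
\end{proof}

\subsection{Proof of Lemma~\ref{oracle}}
\begin{proof}
For $f\in\cF$, write $\varphi=f-f_0$, so that $|\varphi|\le3C$, and set
\[
r(f)=\nu(\varphi^2),\qquad\ell(f)=\frac1{mn}\sum_{i,j}\big(\varphi(x_{ij})^2-2\epsilon_{ij}\varphi(x_{ij})\big).
\]
The function $\ell$ differs from the empirical squared loss by a term free of $f$, so $\hat f$ minimizes it. Let $c=1/(4\sigma^2+36C^2)$, $k=N/m$ and $v=ck/n\le c$.

\emph{Step 1: a fixed function.} Take one observation $(x,\epsilon)$ from a client $\theta$. As $2\sigma^2v\le1/2$, integrating out the noise gives
\[
\E_\epsilon\exp\big(\pm v(\varphi(x)^2-2\epsilon\varphi(x))\big)\le\exp\big((\tfrac12\pm1)\,v\varphi(x)^2\big).
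\]
Next integrate out $x$, using \eqref{convex} with $Z=v\varphi(x)^2$ and the bounds $e^{3/2}-1\le4$ and $e^{-1/2}-1\le-1/4$. Multiplying over the conditionally independent observations gives
\[
\E\big[e^{cN\ell(f)}\mid\theta_1,\dots,\theta_m\big]\le\prod_{i=1}^me^{k\lambda_{\theta_i}(4c\varphi^2)},\qquad
\E\big[e^{-cN\ell(f)}\mid\theta_1,\dots,\theta_m\big]\le\prod_{i=1}^me^{-k\lambda_{\theta_i}(c\varphi^2/4)}.
\]
If $\nu=\lp$, the products equal $e^{4cNr(f)}$ and $e^{-cNr(f)/4}$. If $\nu=\lambda$, then $k\Delta=n\Delta/(1+n\Delta)\le1$. Since $4c\varphi^2\le1$, we may then integrate out each client by Lemma~\ref{client}. In both cases,
\begin{equation}\label{mgf}
\E e^{cN\ell(f)}\le e^{4\kappa cNr(f)},\qquad\E e^{-cN\ell(f)}\le e^{-cNr(f)/(4\kappa)}.
\end{equation}

\emph{Step 2: a union bound.} Let $\cG$ be the net. By \eqref{mgf} and Markov's inequality, with probability at least $1-2e^{-t}$,
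\[
\ell(f^\ast)\le4\kappa r(f^\ast)+\frac t{cN}\qquad\text{and}\qquad\frac{r(g)}{4\kappa}\le\ell(g)+\frac{H+t}{cN}\quad\text{for all }g\in\cG.
\]
Moreover $\E e^{|\epsilon_{ij}|/\sigma}\le2e^{1/2}\le e^2$, so the average of the $|\epsilon_{ij}|$ is at most $3\sigma$ with probability at least $1-e^{-mn}$. On these events, choose $g\in\cG$ within $1/N$ of $\hat f$. Then $r(\hat f)\le r(g)+6C/N$ and $\ell(g)\le\ell(\hat f)+6(C+\sigma)/N$. As $\ell(\hat f)\le\ell(f^\ast)$, we conclude that
\[
r(\hat f)\le16\kappa^2r(f^\ast)+\frac{4\kappa(H+2t)}{cN}+\frac{24\kappa(C+\sigma)+6C}{N}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{cover}}
\begin{proof}
There are at most $(W+1)^L$ sequences of widths, and each has at most $2W$ parameters. Fix one, and put $D=B(W+1)$. By induction, the outputs of layer $l$ are bounded by $D^l$. If two parameter vectors in $[-B,B]$ differ entrywise by at most $\delta$, the largest difference $e_l$ between these outputs satisfies $e_l\le De_{l-1}+\delta D^l$. Hence $e_l\le l\delta D^l$. Divide the parameter cube into at most $(1+2B/\delta)^{2W}$ cubes of side at most $\delta=\eta/(LD^L)$, and keep one member of the class from each cube that contains one. The functions kept form the required net.
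\end{proof}

\subsection{Proof of Lemma~\ref{lookup}}
\begin{proof}
Consider the gate
\begin{equation}\label{gate}
\Gamma(x;b,b',v)=\Big(v-\frac1\delta\sum_{l=1}^d\big[(b_l-x_l)_++(x_l-b'_l)_+\big]\Big)_+,\qquad v\in[0,1].
\end{equation}
As a function of all its arguments, it uses two hidden layers of width $\cO(1)$. If $b$ and $b'$ are the lower and upper corners of a box of grid cells and $x$ is $\delta$-interior, then $\Gamma=v$ when $x$ is in the box, and $\Gamma=0$ otherwise.

Let $q=\lceil\sqrt K\rceil$. List all cells meeting $[0,1]^d$ in lexicographic order, and cut the list into at most $q$ intervals, each containing at most $q$ of the $Q_i$. Each interval is a disjoint union of at most $2d+1$ boxes, as one sees by grouping its cells according to the longest prefix they share with an endpoint. This partitions the cells into $\cO(q)$ boxes. To each box attach a list of $q$ records $(b,b',v)$, consisting of the corners and values of the $Q_i$ inside it, padded with zero records.

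The first two hidden layers apply $\Gamma$ with $v=1$ to each box. Their output is the indicator vector of the box containing $x$. The list of that box is a linear function of this vector, with coefficients in $[-1,2]$. The next two hidden layers apply $\Gamma$ to each of the $q$ records of this list, once for each coordinate of $v$. If $x\in Q_i$, the sum over the records is $v_i$. The input $x=x_+$ is carried through every layer.
\end{proof}

\subsection{Proof of Lemma~\ref{approx}}
\begin{proof}
Let $\delta=h^{1+2\beta}$. Under a uniformly random shift of the grid of side $h$, a given point fails to be $\delta$-interior with probability at most $2d\delta/h$. We may therefore fix a shift for which such points have $\mu$-mass at most $2dh^{2\beta}$. A ball of radius $h$ meets at most $3^d$ cells. So there are cells $Q_1,\dots,Q_K$ meeting $[0,1]^d$, with $K\le3^d\sN_h(\mu,h^{2\beta})$, whose $\delta$-interior points form a set $S$ with $\mu(S)\ge1-(2d+1)h^{2\beta}$.

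Expand $f_0$ to degree $\lceil\beta\rceil-1$ about a point of $Q_i\cap[0,1]^d$. By Taylor's theorem, the error on this set is $\cO(h^\beta)$, and the coefficients in the monomial basis are $\cO(1)$. After an affine rescaling of the coefficients, these Taylor polynomials can be written as $P(x,v_i)$. Here $v_i\in[0,1]^p$, and $p$ and the polynomial $P$ depend only on $\beta,d,C$.

We evaluate $P$ as in \citet{yarotsky}. Let $\zeta(u)=2u_+-4(u-\frac12)_+$, with $j$-th iterate $\zeta_j$. On $[0,1]$, the function $u-\sum_{j=1}^J4^{-j}\zeta_j(u)$ is the linear interpolant of $u^2$ at the multiples of $2^{-J}$, so its error is at most $4^{-J}$. It is computed in depth $\cO(J)$ with bounded width and parameters. By rescaling and the identity $4uw=|u+w|^2-|u-w|^2$, products of bounded numbers are computed at the same cost within $\cO(4^{-J})$. Since $P$ involves a fixed number of products, it is computed within $h^\beta$ on $[0,1]^{d+p}$ in depth $\cO(\log(2/h))$, with bounded width and parameters.

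Let $f^\ast$ be the network of Lemma~\ref{lookup}, followed by this one and by the clipping map $z\mapsto(z+C)_+-(z-C)_+-C$. It has the stated size. As $|f_0|\le C$, its error is $\cO(h^\beta)$ on $S$ and at most $2C$ elsewhere. Hence $\|f^\ast-f_0\|^2_{\fL_2(\mu)}\precsim h^{2\beta}$.
\end{proof}

\section{Auxiliary Results}\label{appC}
This appendix contains the counterexamples. Constants here may depend on the model, on $m$, and on the constants in the prescribed network sizes, but not on $\Delta$ in part (c).

\subsection{Proof of Proposition~\ref{sharp}(a)}
\begin{proof}
Let every $\lambda_\theta$ be uniform on $[0,1]$, let $f_0\equiv-1$ and $C=1$, and let the errors be uniform on $\{\pm1\}$. For a small constant $\omega>0$, put
\[
K=\lfloor\omega W\rfloor,\qquad q=\lfloor\omega\log N\rfloor,\qquad J=Kq^2\asymp N^{1-\gamma}\log^3N,\qquad\rho=\tfrac1{20}\sqrt{J/N}.
\]
We must show that the risk is $\succsim J/N$. This is immediate if $R<1-\rho$, so assume $R\ge1-\rho$. Split $[0,1]$ into equal intervals $I_1,\dots,I_J$, and let $\delta=N^{-3}$. With probability tending to one, all covariates are $\delta$-interior for this grid.

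\emph{Step 1.} We claim that for each $\xi\in\{0,1\}^J$, some $f_\xi\in\cF$ equals $f_0+\rho(1+\xi_j)$ at the $\delta$-interior points of $I_j$, for all $j$. We use bit extraction \citep{bhlm} with a ternary code, as in \citet{nagler}. Group the intervals into $K$ consecutive blocks. Encode the $q^2$ bits $\xi'_l$ of a block as $z=\sum_l2\xi'_l3^{-l}$. Lemma~\ref{lookup} returns $x$, together with the code and the left endpoint of its block.

The first $q$ bits place the code in one of $2^q$ intervals, which are separated by gaps of at least $3^{-q}$. Hence these bits and the shifted code $\sum_l2\xi'_{q+l}3^{-l}$ are given by continuous piecewise linear functions of $z$, with $\cO(2^q)$ pieces and slopes $\cO(3^q)$. One hidden layer of width $\cO(2^q)$ computes them all. Pass each bit through the gate \eqref{gate} for its interval, and add the results to a running sum. After $q$ such rounds the sum is $\xi_j$. Clip it to $[0,1]$ and apply $u\mapsto-1+\rho(1+u)$.

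This network has depth $\cO(q)$, sum of squared widths $\cO(K+q4^q)$, and parameters $\cO(N^3)$. Since $\log B\asymp\log N$, we can bring the parameters into $[-B,B]$ by scaling each hidden layer down and following it with $\cO(1)$ layers $u\mapsto(Bu)_+$. None of these constants depends on $\omega$, so the network lies in $\cF$ for small $\omega$ and large $N$.

\emph{Step 2.} Let $S_j$ be the sum of the errors whose covariates fall in $I_j$. Then $S_j$ is symmetric, $\E S_j^2=N/J\ge1$ and $\E S_j^4\le4(N/J)^2$. H\"older's inequality gives $\E|S_j|\ge\frac12\sqrt{N/J}$. So $T=\sum_j(S_j+(S_j)_+)$ has mean at least $\sqrt{NJ}/4$. Changing one observation changes $T$ by $\cO(1)$, so its variance is $\cO(N)$, and $T\ge\sqrt{NJ}/5$ with probability tending to one. Take $\xi_j=\one\{S_j>0\}$. In the notation of the proof of Lemma~\ref{oracle},
\[
N\ell(\hat f)\le N\ell(f_\xi)\le4N\rho^2-2\rho T\le-J/100.
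\]
Writing $U(f)=\sum_{i,j}\epsilon_{ij}(f-f_0)(x_{ij})$, we obtain $U(\hat f)\ge J/200$.

\emph{Step 3.} By Lemma~\ref{cover}, $\cF$ has a $1/N$-net of size at most $e^{bJ}$ for some constant $b$. Put $u=200(b+2)$. As $\cosh y\le1+y^2e^{|y|}$ and $|g-f_0|\le3$, each $g$ in the net satisfies $\E e^{uU(g)}\le\exp(u^2e^{3u}Nr(g))$. So with probability at least $1-e^{-J}$, all of them satisfy
\[
uU(g)\le u^2e^{3u}Nr(g)+(b+1)J.
\]
For the $g$ nearest to $\hat f$, the left side is at least $(b+2)J-u$. Thus $r(g)\succsim J/N$, and hence $r(\hat f)\succsim J/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}(b) and (c)}
\begin{proof}
We first find a target that small networks approximate badly, using a random Faber--Schauder series. Let $\beta=1/2$. Let $\nu_j$ be uniform on the set $G_j$ of the $2^{j-1}$ odd multiples of $2^{-j}$ in $[0,1]$. With independent uniform signs $\xi_z$, put
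\[
f_0(x)=\sum_{j\ge1}2^{-j/2}\sum_{z\in G_j}\xi_z\big(1-2^j|x-z|\big)_+.
\]
Each inner sum is bounded by $1$ and is $2^j$-Lipschitz. Therefore $|f_0(x)-f_0(y)|\le\sum_j2^{-j/2}\min\{2,2^j|x-y|\}\precsim|x-y|^{1/2}$, and $f_0\in\sH^{1/2}(C)$ for an absolute constant $C$.

The levels above $j$ vanish on $G_j$. Fix a function $g$ and condition on the levels below $j$. The events $|g(z)-f_0(z)|\ge2^{-j/2}$, $z\in G_j$, are then independent, and each has probability at least $1/2$. By Hoeffding's inequality, the probability that fewer than a quarter of them occur is at most $\exp(-2^{j-4})$. By Lemma~\ref{cover}, the class $\cF_j=\RN(j^2,2^{3j/4},2^{j^2},2C)$ has a $2^{-j}$-net of size $\exp(o(2^j))$. A union bound and the Borel--Cantelli lemma therefore give a choice of signs such that, for all large $j$,
\begin{equation}\label{hard}
\inf_{f\in\cF_j}\|f-f_0\|^2_{\fL_2(\nu_j)}\ge\big(2^{-j/2-1}-2^{-j}\big)^2\ge2^{-j}/16.
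\end{equation}
Fix this $f_0$.

(b) On the compact type space $\{0\}\cup\{1/j:j\ge1\}$, let $\pi(\{1/j\})=2^{-j}$, $\lambda_{1/j}=\nu_j$ and $\lambda_0=\nu_1$. Every client has finite support, so $\tilde d_{2\beta}=0$. Take $s=1/2$, so that $\gamma=2/3$, and choose $j$ with $2^j\asymp N^{1/2}$. Since $W\asymp N^{1/3}\log N$, we have $\cF\subseteq\cF_j$ for large $N$. With probability $2^{-j}$ we have $\theta_1=1/j$, and then $\lp\ge\nu_j/m$. The claim follows from \eqref{hard}.

(c) Let $\lambda=\sum_j\nu_j/(j(j+1))$, which has mass $1/2$ at the point $1/2$. Take two equally likely types, with densities $1\pm\delta(2\cdot\one\{x=1/2\}-1)$ relative to $\lambda$. Then $\Delta>0$, and $\Delta\to0$ as $\delta\downarrow0$. Take $s=2$, so that $\gamma=1/3$. For $n=\lceil\Delta^{-3}\rceil$ we have $N\asymp1/\Delta$, and the right side of \eqref{printed} is $\cO(N^{-1}\log N)$. Choose $j$ with $2^j\asymp N^{9/10}$. Since $2/3<27/40$, again $\cF\subseteq\cF_j$ for large $N$. By \eqref{hard}, the left side of \eqref{printed} is $\succsim N^{-9/10}/\log^2N$.
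\end{proof}

\end{document}
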